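\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\univ}{\mathcal{X}}
\newcommand{\dist}{\mathbf{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\Prob}{\mathbb{P}}

\title{A Short Proof of the Transfer Theorem\\ for Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an analyst chooses each question after seeing the answers to earlier ones,
answers that are correct for a sample can be wrong for the population. The
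transfer theorem of Bassily, Nissim, Smith, Steinke, Stemmer, and Ullman (STOC,
2016) rules this out for differentially private answers to low-sensitivity
queries. Their proof runs a ``monitor'' on many copies of the interaction. The
simpler proof of Jung et al.\ (ITCS, 2020) analyzes the posterior distribution
of the sample.

We give a proof that needs neither device and fits on about a page. It has two
steps:
\begin{enumerate}
\item If an $(\eps,\delta)$-differentially private algorithm, run on a sample
$x$ of size $n$, outputs a nonnegative function $f$ of sensitivity $1$, then a
fresh sample $y$ satisfies $\E[(f(y)-\eps n)_+]\le\E[f(x)]+\delta n$.
\item Take $f$ to be the Hamming distance to the set of samples on which all the
answers are accurate, and apply Markov's inequality.
\end{enumerate}
This proves the theorem for arbitrary low-sensitivity queries, with better
constants.
\end{abstract}

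\section{Introduction}

A dataset is seldom consulted only once. An analyst looks at one statistic and
chooses the next in light of it, so later questions are correlated with the data
used to answer them. Concentration inequalities for a fixed statistic then cease
to apply. Dwork et al.~\cite{DFHPRR15} and Hardt and Ullman~\cite{HU14} made this
problem precise, and the former showed that differential
privacy~\cite{DMNS06,DKMMN06}, read as a stability condition, is a remedy.
Bassily et al.~\cite{BNSSSU16} sharpened the connection and extended it from
averages to all queries of low sensitivity. Their \emph{transfer theorem} says
that a stable mechanism that is accurate on its sample is, with high probability,
accurate on the population.

The difficulty lies in the words ``with high probability.'' A bound on the
\emph{expected} error follows by exchanging data points with fresh ones, as in
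classical work on stability~\cite{DW79,BE02}. Bassily et al.\ amplify such a bound
with a \emph{monitor}, which runs many independent interactions and reports the
worst query in any of them. Jung et al.~\cite{JLNRSS20} found the simplest earlier
proof that we know. They condition on the transcript, and show separately that
each answer is near the posterior mean of its query and that each posterior mean
is near the population value. Shenfeld and Ligett~\cite{SL23} take that viewpoint
further. Other routes to high-probability bounds use
max-information~\cite{RRST16}, a comparison with randomized response for linear
statistics~\cite{SNJ23}, or the structure of a particular
mechanism~\cite{FS17}.

We show that the exchange argument already gives the high-probability statement,
provided that it is applied to the right quantity.

\subsection{Overview of Results}

\paragraph{The Transfer Theorem.}
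For queries of sensitivity $1/n$ the result is as follows. Definitions are in
Section~\ref{sec:prelim}.

\begin{theorem}[Theorem~\ref{thm:main} with $\Delta=1/n$]\label{thm:intro}
If a mechanism is $(\eps,\delta)$-stable and $(\alpha',\beta')$-accurate on its
sample, then for every $0<c\le1-\eps$ it is
$\bigl(\alpha'+\eps+c,\ (\beta'+\delta)/c\bigr)$-accurate on the population.
\end{theorem}

There is no condition on the sample size or on the number of queries. For
$\alpha\le1/2$, setting $\eps=\alpha'=c=\alpha$ and $\delta=\beta'=\alpha\beta$
gives $(3\alpha,2\beta)$-accuracy, as in \cite[Theorem~1.1]{BNSSSU16}. The formal
version of that statement, \cite[Theorem~3.4]{BNSSSU16}, is our
Theorem~\ref{thm:bns}. For statistical queries, Jung et
al.~\cite[Theorem~3.5]{JLNRSS20} obtain error $\alpha'+(e^\eps-1)+c_1+2c_2$ with
failure probability $\beta'/c_1+\delta/c_2$. Taking $c=\max\{c_1,c_2\}$ shows that
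our shorter argument loses nothing against theirs.

\paragraph{Other Consequences.}
The same lemma gives the other generalization theorems of~\cite{BNSSSU16}; see
Table~\ref{tab:results}. The proof of the transfer theorem is complete in
Section~\ref{sec:main} and uses nothing from the later sections.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Setting (theorem in~\cite{BNSSSU16}) & Error there & Error here & Proved in\\
\hline
Low-sensitivity queries (3.4) & $\alpha$ & $\alpha/4$ & Theorem~\ref{thm:bns}\\
Total variation stability (4.7) & $\alpha$ & $3\alpha/4$ & Theorem~\ref{thm:tv}\\
Minimization queries (5.1) & $\alpha$ & $\alpha/4$ & Theorem~\ref{thm:min}\\
One query, no answer (7.2) & $18\eps\Delta n$ & $4\eps\Delta n$ & Theorem~\ref{thm:gen}\\
\hline
\end{tabular}
\caption{Error bounds under the same stability and sample accuracy parameters.}
\label{tab:results}
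\end{table}

\subsection{Overview of Techniques}

A transcript determines a set $G$ of samples, namely those on which all of its
answers are accurate. The true sample $x$ usually lies in $G$. It suffices to show
that a fresh sample $y$ can be moved into $G$ by changing about $\eps n$ entries
on average, since so few changes barely affect any query. We therefore study a
single function, the Hamming distance $f$ to $G$.

Walk from $x$ to $y$ one entry at a time. The usual exchange argument shows that
each step raises the expectation of $f$ by at most about $\eps+\delta$. The total,
$(\eps+\delta)n$, is too large for Markov's inequality, because $\eps$ would then
appear in the failure probability. Instead, \emph{we lower $f$ by $\eps$ at each
step, stopping at zero}. By a one-line inequality, this pays for the factor
$e^\eps$ in the definition of stability, and the expectation rises by at most
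$\delta$. We end with the nonnegative random variable $(f(y)-\eps n)_+$, whose
mean is at most $(\beta'+\delta)n$. Now Markov's inequality gives the right bound.

\paragraph{Relation to Earlier Proofs.}
The walk and the exchange are those of \cite[Lemma~3.3]{BNSSSU16}. Markov's
inequality is applied to a positive part in \cite[Lemma~3.3]{JLNRSS20}, there to
compare answers with posterior means. Distance to a set is a standard function in
concentration of measure~\cite{Tal95} and in differential privacy~\cite{DL09}.
The ingredients that we believe to be new are the lowering step and the use of the
resulting inequality on the set $G$.

Together they replace the rest of the earlier arguments. For low-sensitivity
queries, Jung et al.\ use a resampling lemma, a tail bound for answers against
posterior means, and a second tail bound for posterior means against the
population. The second bound selects a worst query, separates the two signs of its
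error, and sums Doob martingale differences over the set of bad transcripts
\cite[Lemmas~3.2, 3.3 and~A.1]{JLNRSS20}. The proof below has one tail bound and
no posterior or martingale. It never selects a query or a sign.

\section{Preliminaries}\label{sec:prelim}

\subsection{Queries}

As in~\cite{BNSSSU16}, the population is a distribution $\dist$ on a finite
universe $\univ$. (Finiteness serves only to avoid questions of measurability.)
The Hamming distance $d(z,z')$ between samples $z,z'\in\univ^n$ is the number of
entries in which they differ. For $\Delta>0$, a function $q:\univ^n\to\R$ is
\emph{$\Delta$-sensitive} if changing one entry changes its value by at most
$\Delta$, or equivalently if $|q(z)-q(z')|\le\Delta\,d(z,z')$ for all $z,z'$. Its
population value is $q(\dist)=\E_{z\sim\dist^n}[q(z)]$. We write
$t_+=\max\{t,0\}$.

\subsection{Mechanisms and Accuracy}

A mechanism $\cM$ holds a sample $x\in\univ^n$ and interacts for $k$ rounds with an
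analyst who does not see $x$. In round $j$ the analyst asks a query $q_j$, which
may depend on the history, and $\cM$ returns an answer $a_j$. The
\emph{transcript} is $(q_1,a_1,\dots,q_k,a_k)$.

\begin{definition}[Accuracy]
$\cM$ is \emph{$(\alpha,\beta)$-accurate on its sample} if, for every $\dist$ and
every analyst, the interaction on $x\sim\dist^n$ satisfies
\[
\Prob\Bigl[\max_j|a_j-q_j(x)|>\alpha\Bigr]\le\beta .
\]
It is \emph{$(\alpha,\beta)$-accurate on the population} if the same holds with
$q_j(\dist)$ in place of $q_j(x)$.
\end{definition}

Bassily et al.\ require sample accuracy for every fixed $x$. That implies the
condition above, so our theorems apply under their definition too.

\subsection{Stability (Differential Privacy)}

\begin{definition}[Stability]
Let $\eps,\delta\ge0$. A randomized algorithm $\cW$ on $\univ^n$ is
\emph{$(\eps,\delta)$-stable} if
$\Prob[\cW(x)\in R]\le e^\eps\Prob[\cW(x')\in R]+\delta$ for every event $R$
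whenever $d(x,x')\le1$. A mechanism is $(\eps,\delta)$-stable if, for every
analyst, the map from the sample to the transcript is.
\end{definition}

This is $(\eps,\delta)$-differential privacy, called max-KL stability
in~\cite{BNSSSU16}. Any function of a stable output is stable, as one sees by
taking preimages. Also, if $h$ takes values in $[0,1]$ and $d(x,x')\le1$, then
integrating the definition over the events $\{h>t\}$, $0\le t\le1$, gives
\begin{equation}\label{eq:dp}
\E[h(\cW(x))]\le e^\eps\,\E[h(\cW(x'))]+\delta .
\end{equation}

\section{From Stability to Accuracy via a Fresh Sample}\label{sec:main}

We first compare the values of a stably chosen function on the true sample and on
a fresh one. We then choose the function.

\subsection{A Fresh-Sample Lemma}

\begin{lemma}[Fresh-Sample Lemma]\label{lem:fresh}
Let $\cW$ be an $(\eps,\delta)$-stable algorithm that outputs a $1$-sensitive
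function $f:\univ^n\to[0,\infty)$. Draw $x,y\sim\dist^n$ independently and let
$f\gets\cW(x)$. Then
\[
\E\bigl[(f(y)-\eps n)_+\bigr]\le\E[f(x)]+\delta n .
\]
\end{lemma}

\begin{proof}
Let $z^i=(y_1,\dots,y_i,x_{i+1},\dots,x_n)$ and $f_i=(f-i\eps)_+$. Since
$f_0(z^0)=f(x)$ and $f_n(z^n)=(f(y)-\eps n)_+$, it suffices to show that
$\E[f_i(z^i)]\le\E[f_{i-1}(z^{i-1})]+\delta$ for $1\le i\le n$. Put
\[
u=f_{i-1}(z^i),\qquad v=f_{i-1}(z^{i-1}).
\]
Then $u,v\ge0$ and $|u-v|\le1$, and the goal reads
$\E[(u-\eps)_+]\le\E[v]+\delta$.

Let $x'$ be $x$ with $x_i$ replaced by $y_i$. For fixed $x$ and $y$, the quantity
$(u-v)_+$ is a function of $f$ with values in $[0,1]$, so~\eqref{eq:dp} gives
\begin{equation}\label{eq:swap}
\E[(u-v)_+]\;\le\;e^\eps\E_{x,\,y,\,f\gets\cW(x')}[(u-v)_+]+\delta
\;=\;e^\eps\,\E[(v-u)_+]+\delta .
\end{equation}
The equality holds because exchanging $x_i$ with $y_i$ preserves the distribution
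of $(x,y)$, turns $x'$ into $x$, and exchanges $z^i$ with $z^{i-1}$. Next,
\begin{equation}\label{eq:lower}
(u-\eps)_+\;\le\;\min\{u,v\}+e^{-\eps}(u-v)_+ ,
\end{equation}
because the right side is nonnegative and equals
$u-(1-e^{-\eps})(u-v)_+\ge u-\eps$. Taking expectations in~\eqref{eq:lower} and
using~\eqref{eq:swap},
\[
\E[(u-\eps)_+]\;\le\;\E\bigl[\min\{u,v\}+(v-u)_+\bigr]+\delta\;=\;\E[v]+\delta .
\qedhere
\]
\end{proof}

\subsection{From the Fresh Sample to the Population}

\begin{theorem}[Transfer Theorem]\label{thm:main}
Suppose that $\cM$ is $(\eps,\delta)$-stable and $(\alpha',\beta')$-accurate on
its sample for $k$ adaptively chosen queries from a family of $\Delta$-sensitive
queries. Then for every $0<c\le1-\eps$ it is
\[
\Bigl(\alpha'+(\eps+c)\Delta n,\ \frac{\beta'+\delta}{c}\Bigr)\text{-accurate on
the population.}
\]
\end{theorem}

\begin{proof}
Fix $\dist$ and an analyst. From the transcript define
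\[
G=\bigl\{z\in\univ^n:\ |a_j-q_j(z)|\le\alpha'\text{ for all }j\bigr\},
\qquad f(z)=\min_{w\in G}d(z,w),
\]
with $f\equiv n$ if $G$ is empty. The function $f$ is $1$-sensitive, takes values
in $[0,n]$, and is chosen stably because the transcript determines it. By sample
accuracy, $f(x)=0$ except with probability $\beta'$, so $\E[f(x)]\le\beta'n$.
Markov's inequality, Jensen's inequality over $y$, and Lemma~\ref{lem:fresh} give
\[
\Prob\bigl[f(\dist)\ge(\eps+c)n\bigr]
\;\le\;\frac{\E[(f(\dist)-\eps n)_+]}{cn}
\;\le\;\frac{\E[(f(y)-\eps n)_+]}{cn}
\;\le\;\frac{\beta'+\delta}{c}.
\]
Outside this event $f(\dist)<(\eps+c)n\le n$, so $G$ is nonempty. Comparing $z$
with a nearest point of $G$ shows that $|a_j-q_j(z)|\le\alpha'+\Delta f(z)$ for
all $z$ and $j$. Averaging over $z\sim\dist^n$, we get
$|a_j-q_j(\dist)|\le\alpha'+(\eps+c)\Delta n$ for all $j$.
\end{proof}

The main theorem of Bassily et al.\ follows by substitution, with $\alpha/4$ in
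place of $\alpha$ in the conclusion. Their proof normalizes the answers so that
$|a_j-q_j(x)|\le2\Delta n$ always holds. We use that normalization only in the
degenerate range $\alpha>16\Delta n$.

\begin{theorem}[{cf.~\cite[Theorem~3.4]{BNSSSU16}}]\label{thm:bns}
Let $\alpha>0$ and $0<\beta<1$, and let $\cM$ be as in Theorem~\ref{thm:main} with
\[
\eps=\frac{\alpha}{64\Delta n},\qquad
\delta=\frac{\alpha\beta}{32\Delta n},\qquad
\alpha'=\frac{\alpha}{8},\qquad
\beta'=\frac{\alpha\beta}{16\Delta n},
\]
and with normalized answers if $\alpha>16\Delta n$. Then $\cM$ is
$(\alpha/4,\beta)$-accurate on the population.
\end{theorem}

\begin{proof}
We have $\beta'+\delta=6\eps\beta$ and $\alpha'=8\eps\Delta n$. If
$\alpha\le8\Delta n$, then $\eps\le1/8$, and Theorem~\ref{thm:main} with $c=6\eps$
gives error $15\eps\Delta n<\alpha/4$ with failure probability $\beta$.

For larger $\alpha$ we need only that $|q(x)-q(\dist)|\le\Delta n$ for every
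query. If $8\Delta n<\alpha\le16\Delta n$, the error is at most
$\alpha'+\Delta n<\alpha/4$ except with probability $\beta'\le\beta$. If
$\alpha>16\Delta n$, it is always at most $3\Delta n<\alpha/4$.
\end{proof}

\begin{remark}
For $\alpha>16\Delta n$ no proof can dispense with the normalization, since then
$\beta'>\beta$. Fix $w\in\univ^n$. Consider the mechanism that answers every query
$q$ by $q(w)+2\alpha$ with probability $\min\{\beta',1\}$, and otherwise answers
every query by $q(w)$. It ignores its sample and meets the other hypotheses, but
it is not $(\alpha,\beta)$-accurate on the population.
\end{remark}

\section{Accuracy on Average and Minimization Queries}

\subsection{From Total Variation Stability to Expected Error}

Stability $\eta$ in total variation is the same as $(0,\eta)$-stability, so
Lemma~\ref{lem:fresh} covers it.

\begin{theorem}\label{thm:tv}
If $\cM$ is $(0,\eta)$-stable for $\Delta$-sensitive queries and $x\sim\dist^n$,
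then for every analyst
\[
\E\Bigl[\max_j|a_j-q_j(\dist)|\Bigr]\le
\E\Bigl[\max_j|a_j-q_j(x)|\Bigr]+\eta\Delta n .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:fresh} to $f(z)=\max_j|a_j-q_j(z)|/\Delta$, and note that
$\max_j|a_j-q_j(\dist)|\le\Delta f(\dist)$.
\end{proof}

In \cite[Theorem~4.7]{BNSSSU16} the two terms on the right are at most $\alpha/2$
and $\alpha/4$.

\subsection{From Numerical Answers to Minimizers}

A \emph{minimization query} is a loss $L:\univ^n\times\Theta\to\R$ that is
$\Delta$-sensitive in its first argument. An answer $\theta\in\Theta$ has error
$\mathrm{err}_z(L,\theta)=L(z,\theta)-\min_{\theta^*}L(z,\theta^*)$ on the sample
$z$. Following~\cite{BNSSSU16}, its population error is the mean of this quantity
over $z\sim\dist^n$. Accuracy is defined as before, using these errors.

\begin{theorem}\label{thm:min}
Theorem~\ref{thm:main} holds for minimization queries with $2\Delta$ in place of
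$\Delta$. Moreover, if $\eps=\alpha/(128\Delta n)$,
$\delta=\alpha\beta/(64\Delta n)$, $\alpha'=\alpha/8$ and
$\beta'=\alpha\beta/(32\Delta n)\le\beta$, then $\cM$ is
$(\alpha/4,\beta)$-accurate on the population.
\end{theorem}

\begin{proof}
A minimum of $\Delta$-sensitive functions is $\Delta$-sensitive, so
$z\mapsto\mathrm{err}_z(L_j,\theta_j)$ is $2\Delta$-sensitive. The proof of
Theorem~\ref{thm:main} therefore applies with this function in place of
$z\mapsto a_j-q_j(z)$. The second claim follows as in the first two cases of
Theorem~\ref{thm:bns}, again with $2\Delta$ in place of $\Delta$.
\end{proof}

\section{Generalization Without Answers}

Bassily et al.\ also show that a stable algorithm is unlikely to find a query on
which its sample is unrepresentative, even if it never estimates that query
\cite[Theorem~7.2]{BNSSSU16}. For this we walk in the opposite direction. The
proof of Lemma~\ref{lem:fresh} applies verbatim to
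$z^i=(x_1,\dots,x_i,y_{i+1},\dots,y_n)$, since exchanging $x_i$ with $y_i$ still
exchanges $z^i$ with $z^{i-1}$. Under the hypotheses of the lemma, it gives
\begin{equation}\label{eq:reverse}
\E\bigl[(f(x)-\eps n)_+\bigr]\le\E[f(y)]+\delta n .
\end{equation}
In this section only, we also use McDiarmid's inequality~\cite{McD89}: a
\emph{fixed} $\Delta$-sensitive function $q$ satisfies
$\Prob_{y\sim\dist^n}[|q(y)-q(\dist)|\ge t\Delta]\le2e^{-2t^2/n}$ for all $t\ge0$.

\begin{theorem}\label{thm:gen}
Let $0<\delta<\eps/4$ and $n\ge\eps^{-2}\ln(4\eps/\delta)$. Let $\cW$ be an
$(\eps,\delta)$-stable algorithm that outputs a $\Delta$-sensitive query. If
$x\sim\dist^n$ and $q\gets\cW(x)$, then
\[
\Prob\bigl[|q(x)-q(\dist)|\ge4\eps\Delta n\bigr]<\delta/\eps .
\]
\end{theorem}

\begin{proof}
Let $f(z)=(|q(z)-q(\dist)|/\Delta-\eps n)_+$, which is nonnegative and
$1$-sensitive. As $y$ is independent of $q$, McDiarmid's inequality gives
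\[
\E[f(y)]\le\int_{\eps n}^\infty 2e^{-2t^2/n}\,dt
\le\int_{\eps n}^\infty\frac{2t}{\eps n}\,e^{-2t^2/n}\,dt
=\frac{e^{-2\eps^2n}}{2\eps}\le\frac{\delta n}{8}.
\]
The last step uses $e^{-2\eps^2n}\le\delta/(4\eps)$ and $1/\eps\le\eps n$, both of
which follow from $\eps^2n\ge\ln(4\eps/\delta)>1$. By~\eqref{eq:reverse}, the mean
of $(f(x)-\eps n)_+$ is at most $9\delta n/8$. On the event in the theorem this
variable is at least $2\eps n$, so the event has probability at most
$9\delta/(16\eps)$.
\end{proof}

\end{document}
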